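\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\unif}{\operatorname{unif}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Two Steps Can Hide the Value of Timing\\ in Non-Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a second step of persuasion is almost worthless to every sender with state-independent preferences, is a static model almost without loss? \citet{kob} proves the exact version of this statement. We show that the approximate version fails by a factor of order $\log N$, where $N$ is the number of states and payoffs lie in $[0,1]$. We construct a regular updating rule, satisfying both axioms of that paper, under which a second step adds $O(1/\log N)$ for every such sender at every full-support prior. Yet three steps raise a prosecutor's conviction probability from nearly zero to nearly one. The example is extremal among regular rules that satisfy prior independence under certainty at all priors. If two steps add at most $\varepsilon$ for state-independent senders, then $n$ steps add $O(n\varepsilon\log N)$ for any sender. If three steps also add at most $\varepsilon$, the bound becomes $O(n\varepsilon)$.
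\end{abstract}

\section{Introduction}

A receiver who does not follow Bayes' rule may react to the same evidence differently when it arrives in installments. A sender can exploit this. An analyst who models persuasion as a single experiment will then understate what the sender can achieve.

\citet{kob} identifies the updating rules for which no such error arises. Among regular rules that satisfy \textit{prior independence under certainty}, they are the divisible rules of \citet{cripps}. The proof shows that a small family of problems suffices to tell whether timing matters. One needs to compare only one step with two, and only for senders whose payoff depends on the action but not on the state. If all of these senders are indifferent, the rule is divisible, and timing is irrelevant for every sender and every horizon. The second theorem of that paper studies the same senders under a different axiom, \textit{invariance under no information}.

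No empirical receiver will be exactly divisible, so the use of a static model rests on an approximate version of this result. Suppose that the sender's payoffs lie in $[0,1]$, and that a second step adds at most $\varepsilon$ for every state-independent sender. How much can timing be worth to other senders, or over longer horizons?

We show that it can be worth almost the entire payoff range. For every large number of states $N$, Theorem \ref{thm:example} constructs a regular rule that satisfies both axioms. At every full-support prior, and for every action set, a second step adds $O(1/\log N)$ for every state-independent sender. Nevertheless, there is a judge-prosecutor problem in which the conviction probability is $O(N^{-1/14})$ with one step and $1-O(N^{-1/14})$ with three. A sender with state-dependent preferences obtains a gain of the same size with only two steps.

In the example, a suitable message makes the receiver concentrate on a small sample of scenarios and neglect the rest. The sample is representative on average, so a sender who cares only about the action gains little from this mistake by itself. With one more step, however, the sender can refute the unfavorable scenarios in the sample. The refutation almost always succeeds, because the true state is rarely in the sample, and the receiver takes it to be strong evidence.

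Two upper bounds show that the example cannot be improved. They hold for every regular rule that satisfies prior independence under certainty, where this axiom and the support condition in regularity are imposed at all priors. First, if two steps add at most $\varepsilon$ for state-independent senders, then $n$ steps add $O(n\varepsilon\log N)$ for any sender (Theorem \ref{thm:log}). The rate $1/\log N$ is therefore optimal. Second, if three steps also add at most $\varepsilon$ for state-independent senders, the factor $\log N$ disappears (Theorem \ref{thm:three}). A gain that is hidden from two steps thus cannot also be hidden from three.

\textit{Related Literature}.
We use the persuasion model of \citet{kg} with the systematically distorted receiver of \citet{dz}. The closest paper is \citet{kob}, from which we take the dynamic model, the axioms, and the use of a scoring rule to generate sender payoffs. \citet[Corollary 6]{yy} also characterize by divisibility the rules under which dynamic information design has no value. Both characterizations are exact and are proved by duality. To our knowledge, no earlier work gives a dimension-free approximate version or shows where one fails.

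\citet{ad} construct profitable sequential strategies in several standard environments, for receivers who never exclude a state. \citet{lmr} obtain full manipulation of a receiver with correlation neglect. Our receiver is different in that she can be manipulated with three steps although she passes every two-step test with state-independent payoffs, up to a vanishing error. Her bias is loosely modeled on the selective recall of scenarios in \citet{gs}.

The proofs use the price interpretation of persuasion duality \citep{dm}, the shattering lemma of \citet{pajor}, and the device of sampling coordinates at geometrically spaced rates, which is familiar from norm estimation \citep{iw}. For independent draws, estimates like our Lemma \ref{lem:sample} belong to classical fluctuation theory \citep{spitzer}. We need a version that uses only pairwise information.

\section{Framework}

\subsection{Environment}

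The state space $\Theta$ has $N\geq2$ elements. We write $\Delta$ for the set of beliefs, $\Delta^\circ$ for those with full support, and $\Theta_x$ for the support of $x$. Products of vectors in $\mathbb R^\Theta$ are taken coordinatewise, as are the positive and negative parts $x^+$ and $x^-$. We write $x(H)=\sum_{\theta\in H}x(\theta)$, $\|x\|=\sum_\theta|x(\theta)|$, and $\TV(x,x')=\|(x-x')^+\|$ for beliefs $x,x'$. The vector $\one_H$ is the indicator of $H$, $\one=\one_\Theta$, and $\delta_\theta=\one_{\{\theta\}}$.

A signal is identified with its likelihood vector $\ell\in[0,1]^\Theta$. An \textbf{experiment} is a finite family of signals that sum to $\one$. The Bayesian posterior is $\B(x,\ell)=x\ell/\ip{x}{\ell}$. The receiver has a \textbf{distortion rule} $D=(D_x)_{x\in\Delta}$, where $D_x:\Delta(\Theta_x)\to\Delta$. On seeing $\ell$, she moves from $x$ to
\[
U(x,\ell)=D_x(\B(x,\ell)).
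\]

\begin{dfn}
The rule $D$ is \textbf{regular} if $\Theta_q\subseteq\Theta_{D_x(q)}$ for all $x\in\Delta$ and $q\in\Delta(\Theta_x)$, the map $(p,q)\mapsto D_p(q)$ is continuous on $\Delta^\circ\times\Delta$, and $D_p$ is injective for each $p\in\Delta^\circ$.
\end{dfn}

\begin{dfn}
The rule $D$ satisfies \textbf{prior independence under certainty} if, for each $\theta$, the belief $D_x(\delta_\theta)$ is the same for all $x$ with $x(\theta)>0$. It satisfies \textbf{invariance under no information} if $D_x(x)=x$ for all $x$.
\end{dfn}

\citet{kob} states the support condition and the two axioms for full-support priors, and compares a prior only with the beliefs reached from it. We impose them at all priors, because a belief that excludes some states may be updated again. This makes Theorem \ref{thm:example} stronger, and it is a hypothesis of Theorems \ref{thm:log} and \ref{thm:three}. The $\alpha$--$\beta$ rules of \citet{grether} are regular and satisfy the first axiom in this sense.

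An \textbf{environment} consists of a common prior $p\in\Delta^\circ$, a compact metrizable action set $A$, and continuous utilities $u:A\times\Theta\to\mathbb R$ for the receiver and $v:A\times\Theta\to[0,1]$ for the sender. At belief $z$ the receiver plays a best response $\hat a(z)$. The theorems hold for any way of breaking ties as a function of $z$. The sender's payoffs are summarized by
\[
w(z)=\bigl(v(\hat a(z),\theta)\bigr)_{\theta\in\Theta}.
\]
The environment is \textbf{state-independent} if $v$ does not depend on $\theta$. We then treat $w(z)$ as a number.

\subsection{Static and dynamic persuasion}

An $n$-step strategy selects an experiment after each history of fewer than $n$ signals. The sender's and receiver's beliefs start at $r_0=z_0=p$. After the $j$th signal $\ell^j$, they are
\[
r_j=\B(r_{j-1},\ell^j),\qquad z_j=U(z_{j-1},\ell^j).
\]
The support condition gives $\Theta_{r_j}\subseteq\Theta_{z_j}$, so both are well defined with probability one. The receiver acts after step $n$. The sender's value is
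\[
V_n=V_n(p,w)=\sup\,\E\ip{w(z_n)}{r_n},
\]
where the supremum is over $n$-step strategies.

\begin{dfn}
The \textbf{$n$-step gain} $G_n(p)$ is the supremum of $V_n-V_1$ over all environments with prior $p$. The \textbf{state-independent gain} $g_n(p)$ is the supremum over the state-independent ones.
\end{dfn}

Clearly $0\le g_n(p)\le G_n(p)\le1$.

\section{Example: A Receiver Who Narrows Her Attention}\label{sec:example}

\begin{thm}\label{thm:example}
There is an absolute constant $C$ such that, for every $N\geq4^{14}$, some regular rule on $N$ states satisfies prior independence under certainty, invariance under no information, and the following, where $\varepsilon_N=8N^{-1/14}$.
\begin{enumerate}
\item In every state-independent environment, at every full-support prior,
\[
0\le V_2-V_1\le C/\log N.
\]
\item In some state-independent environment with two actions, $V_1\le\varepsilon_N$ and $V_3\geq1-\varepsilon_N$.
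\item In some environment with finitely many actions and state-dependent sender preferences, $V_1\le\varepsilon_N$ and $V_2\geq1-\varepsilon_N$.
\end{enumerate}
\end{thm}

We define the rule here and verify its properties in Section \ref{app:example}.

\medskip\noindent\textit{States}.
Let $L=\lfloor\frac17\log_4N\rfloor\geq2$ and $\eta=4^{-L}$. Choose a prime $m$ with $4^{3L}<m<2\cdot4^{3L}$. The states are divided into three groups.
\begin{itemize}
\item The \textit{scenarios} are $W=\mathbb Z_m$.
\item The \textit{cues} are the triples $i=(k,j_0,j_1)$ with $k\in\{4^{L+1},4^{L+2},\dots,4^{2L}\}$, $j_0\in\mathbb Z_m$, and $j_1\in\mathbb Z_m\setminus\{0\}$. They form the set $I$. Cue $i$ is associated with the \textit{sample} $S_i=\{j_0+jj_1:0\le j<k\}\subset W$, which has $k\le\eta m$ elements.
\item The remaining states form the \textit{background} $O$. It is nonempty because $m+|I|\le Lm^2<4^{7L}\le N$.
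\end{itemize}
Define three beliefs as follows. The prior $p^*$ gives $O$ probability $\eta$, and the belief $y^*$ gives it probability $\eta+2\eta^2$. Both are uniform conditional on $O$, and both equal $\eta\unif(I)+(1-\eta)\unif(W)$ conditional on $O^c$. For each cue, let
\[
r^i=\eta\delta_i+(1-\eta)\unif(W).
\]

\medskip\noindent\textit{Working beliefs}.
Let $\psi$ be the piecewise linear function through $(0,0)$, $(\eta,\eta)$, $(\eta+\eta^2,1-\eta)$, and $(1,1)$. Let $\Psi:\Delta\to\Delta$ change the probability of $O$ from $t$ to $\psi(t)$, keeping the conditional beliefs on $O$ and on $O^c$. When the receiver's belief is $\Psi(y)$, we call $y$ her \textit{working belief}. A receiver who updated her working belief by Bayes' rule would be divisible. Ours adds one operation.

\medskip\noindent\textit{Focusing}.
Let $y$ be the working belief and $y'$ its Bayesian update. Cue $i$ is \textit{active} at $(y,y')$ if
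\begin{enumerate}
\item[(a)] $y(O)>\eta+\eta^2$ and $y(i)<2\eta\,y(O^c)/|I|$;
\item[(b)] $y'(O)<\eta^3$, $y'(I)<3\eta/2$, and $y'(i)>3\eta/4$;
\item[(c)] the conditional beliefs $y'(\cdot\mid S_i)$ and $y'(\cdot\mid W\setminus S_i)$ exist, and each lies strictly between $1-\eta$ and $1+\eta$ times the uniform distribution on its set.
\end{enumerate}
By (b), at most one cue is active. The conditions define a relatively open set of tuples
\[
\bigl(y,\ y'|_{O\cup I},\ y'(\cdot\mid S_i),\ y'(\cdot\mid W\setminus S_i)\bigr),
\]
and this set contains the tuple of $(y^*,r^i)$. Fix a continuous function $\sigma_i$ of the tuple, with values in $[0,1]$, that vanishes outside this set and equals $1$ at the tuple of $(y^*,r^i)$.

Let $\varphi_k$ be the piecewise linear function through $(0,0)$, $(\frac k{2m},\frac k{2m})$, $(\frac km,1-\eta)$, and $(1,1)$. If no cue is active, put $F_y(y')=y'$. If $i=(k,j_0,j_1)$ is active, obtain $F_y(y')$ from $y'$ by raising the share $\tau=y'(S_i)/y'(W)$ to
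\[
\tau'=(1-\sigma_i)\tau+\sigma_i\varphi_k(\tau),
\]
leaving the tuple unchanged. The updating rule is
\begin{equation}\label{eq:rule}
U(\Psi(y),\ell)=\Psi\bigl(F_y(\B(y,\ell))\bigr).
\end{equation}

The prosecutor uses the three steps as follows. The first moves the working belief slightly, from $p^*$ to $y^*$, so that (a) holds. The second presents a random cue, and the receiver shifts almost all her belief to its sample. The third rules out the scenarios in the sample in which the defendant is innocent.

Two features keep two steps from being useful. The first is $\Psi$. When the receiver is ready to respond to cues, her actual belief is concentrated on $O$. If that belief is the common prior, cues are very unlikely, since they nearly exclude $O$. The sender therefore cannot skip the first step.

The second feature is the use of $L$ different sample sizes. A sender can design payoffs that profit from the sampling error at any one size, but we show that the profits summed over all sizes are bounded by a constant. By (a) and (b), each size can be used only with probability $O(1/L)$. This gives the rate $1/\log N$.

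\section{Optimality Results}

The next theorem shows that no rule in the class can do better than this rate. It is also a quantitative form of the exact result, which corresponds to $g_2(p)=0$.

\begin{thm}\label{thm:log}
There is an absolute constant $C$ such that, if $D$ is regular and satisfies prior independence under certainty, then for all $p\in\Delta^\circ$ and $n\geq2$,
\[
G_n(p)\le C\,(n-1)\,g_2(p)\log N.
\]
\end{thm}

\noindent\textit{Proof Sketch}.
Associate with each receiver belief the Bayesian posterior that would induce it in one step, and call this its static equivalent. Apart from $g_2(p)$ itself, the gain per step is bounded by the expected distance between the static equivalent and the true posterior after two steps.

A state-dependent sender can choose a different bet on this discrepancy at each belief. A state-independent sender must evaluate all beliefs with one vector $b$, and her payoff is capped at one. We draw $b$ at random. A sparse $b$ of a given density detects the discrepancy on states whose probability has the matching order of magnitude, and there are $O(\log N)$ relevant orders.

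The main difficulty is that a sender who selects the signals favorable to $b$ must complete them to an experiment. The completing signals depend on $b$, and the rule could offset the profit by misreading them. Full revelation is read correctly, but it is wasteful because of the cap. Two applications of Pajor's lemma show that, on average over $b$, some completion is read almost correctly in the direction $b$.

\medskip
Theorems \ref{thm:example} and \ref{thm:log} together determine the loss in the two-step test. Write $\bar G_n=\sup_pG_n(p)$ and $\bar g_n=\sup_pg_n(p)$.

\begin{cor}\label{cor}
Consider regular rules that satisfy prior independence under certainty.
\begin{enumerate}
\item As $N\to\infty$, the least $K$ such that $\bar G_2\le K\bar g_2$ for all such rules on $N$ states is of order $\log N$. The same holds with $\bar g_3$ in place of $\bar G_2$.
\item As $\varepsilon\to0$, the least $N$ for which such a rule can have $\bar g_2\le\varepsilon$ and $\bar g_3\geq\frac12$ has $\log N$ of order $1/\varepsilon$.
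\end{enumerate}
Both statements remain true if invariance under no information is also required.
\end{cor}

\subsection{A Bound without the Number of States}

One might try to extend the example so that three steps are also nearly worthless to state-independent senders, and a fourth is valuable. This is impossible.

\begin{thm}\label{thm:three}
If $D$ is regular and satisfies prior independence under certainty, then for all $p\in\Delta^\circ$ and $n\geq2$,
\[
G_n(p)\le(n-1)\bigl(65\,g_2(p)+32\,g_3(p)\bigr).
\]
\end{thm}

The reason is that a third experiment can depend on the history. It can therefore do the work of a state-dependent payoff, by turning any discrepancy into a movement in one fixed direction. Hence three is the shortest horizon at which state-independent senders certify the static model uniformly in $N$.

\section{Discussion}

\subsection{Dependence on the Horizon}

Linear growth in $n$ cannot be avoided in Theorems \ref{thm:log} and \ref{thm:three}. Take $\Theta=\{0,1\}$ and $D_x(q)=\B(q,(1,\exp(\varepsilon)))$. This rule is regular and satisfies prior independence under certainty. A static sender can imitate any $n$-step history by multiplying its likelihood in state $0$ by $\exp(-(n-1)\varepsilon)$. So $\bar g_2\le\varepsilon$ and $\bar g_3\le2\varepsilon$.

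Now let a judge convict when her odds on state $1$ are at least $\exp(n\varepsilon)$ times the prior odds. Then $n$ uninformative steps secure a conviction. One step convicts in state $0$ with probability at most $\exp(-(n-1)\varepsilon)$. Letting $p(1)\to0$ gives $\bar g_n\geq1-\exp(-(n-1)\varepsilon)$. We do not claim that the factors $n-1$ and $\log N$ are needed simultaneously.

\subsection{Scope}

The rule in Section \ref{sec:example} satisfies the hypotheses of both theorems of \citet{kob}, so the logarithmic loss applies to an approximate version of either. Our upper bounds use prior independence under certainty. We do not know whether they hold under invariance under no information alone.

The example is a worst case. It reacts very sharply to some signals, and we have not optimized its constants. By Corollary \ref{cor}, however, a large state space is unavoidable in any such example.

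\appendix

\section{Proofs and Lemmas}

\subsection{Preliminary Results}

The definition of $V_n(p,w)$ makes sense for any function $w:\Delta\to[0,1]^\Theta$.

\begin{lem}\label{lem:any}
Let $D$ be regular and $p\in\Delta^\circ$. For every function $w:\Delta\to[0,1]$,
\[
V_n(p,w)\le V_1(p,w)+g_n(p).
\]
\end{lem}

\begin{proof}
A continuous $w$ arises from the environment with $A=\Delta$, the quadratic scoring rule as $u$, and $v=w$. So the claim holds for continuous $w$.

For general $w$, fix an $n$-step strategy, and let $Z$ be its finite set of final receiver beliefs. Put $w_j(z)=\max_{z'\in Z}w(z')(1-j\|z-z'\|)^+$. For large $j$, this continuous function agrees with $w$ on $Z$. Moreover, $z^j\to z$ implies $\limsup_jw_j(z^j)\le w(z)$. By Carath\'eodory's theorem, $V_1(p,w_j)$ is attained with $N+1$ posteriors. Passing to convergent subsequences of these posteriors and their probabilities, and using continuity of $D_p$, gives $\limsup_jV_1(p,w_j)\le V_1(p,w)$. The strategy therefore earns at most $V_1(p,w)+g_n(p)$.
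\end{proof}

\begin{lem}\label{lem:dual}
Let $\zeta:\mathbb R^\Theta_+\to\mathbb R_+$ be positively homogeneous of degree one and bounded on $[0,1]^\Theta$. There is $\lambda\in\mathbb R^\Theta_+$ such that $\zeta(\ell)\le\ip{\lambda}{\ell}$ for all $\ell$, and $\lambda(\Theta)$ is the supremum of $\sum_s\zeta(\ell^s)$ over experiments $(\ell^s)$.
\end{lem}

\begin{proof}
Let $\bar\zeta(\ell)$ be the supremum of $\sum_s\zeta(\ell^s)$ over finite decompositions of $\ell$ into nonnegative vectors. This function is finite, homogeneous, and concave. Let $\lambda$ be a supergradient at the interior point $\one$. Homogeneity gives $\lambda(\Theta)=\bar\zeta(\one)$ and $\bar\zeta\le\ip{\lambda}{\cdot}$. Finally, $\lambda(\theta)\geq\zeta(\delta_\theta)\geq0$.
\end{proof}

For a real function $\chi$ on the subsets of $\Theta$, and for $T\subseteq\Theta$, define
\[
M_T\chi=\max_{Z\subseteq T}\ \min_{R:\,R\cap T=Z}\chi(R).
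\]

\begin{lem}\label{lem:pajor}
If $T$ and $R$ are uniformly random subsets of $\Theta$, then $\E M_T\chi\le\E\chi(R)$.
\end{lem}

\begin{proof}
A family $\mathcal F$ of sets shatters $T$ if every subset of $T$ equals $R\cap T$ for some $R\in\mathcal F$. Pajor's lemma states that $\mathcal F$ shatters at least $|\mathcal F|$ sets \citep{pajor}. We have $M_T\chi\le t$ exactly when $\{R:\chi(R)\le t\}$ shatters $T$. Hence $\Pr(M_T\chi\le t)\geq\Pr(\chi(R)\le t)$ for every $t$.
\end{proof}

The last lemma concerns the samples of Section \ref{sec:example}. Let $S^k$ be the sample of a uniformly random cue of size $k$. Any two of its terms form a uniformly random pair of distinct elements of $W$. For any function on $W$, their values therefore have nonpositive covariance. So the sample mean has at most $1/k$ times the population variance.

\begin{lem}\label{lem:sample}
Let $b:W\to\mathbb R_+$ have mean $\bar b$, and let $\bar b(S)$ denote its mean on $S$. Summing over the $L$ sample sizes,
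\[
\sum_k\E\bigl(\min\{2,\bar b(S^k)\}-\bar b\bigr)^+\le67.
\]
\end{lem}

\begin{proof}
We may assume $\bar b<2$. Let $X$ be the value of $b$ at a uniform point of $W$. For $t>0$, put
\[
\Phi(t)=\E\frac{X^2}{t+X},\qquad
\varrho(t)=\Phi(t)-\Phi(2t)=\E\frac{tX^2}{(t+X)(2t+X)}.
\]
The function $\Phi$ is continuous and nonincreasing, with values in $[0,\bar b]$. Comparing integrands separately on $X\le t$ and on $X>t$ gives
\begin{equation}\label{eq:moments}
\E\min\{X,t\}^2\le6t\varrho(t),\qquad
\E[X;X\le t]\le\bar b-\Phi(t)+3\varrho(t).
\end{equation}
For the second inequality, note that $\bar b-\Phi(t)=\E[tX/(t+X)]$.

Fix $x>0$. For each $k\geq1$, let $t_k$ be the unique solution of $t=k(x+\Phi(t))$, and let $d_k=t_k/k=x+\Phi(t_k)$. Then $t_k$ increases in $k$, so $d_k$ is nonincreasing, and $x\le d_k\le x+\bar b$. Write $P_k=\Pr(\bar b(S^k)>\bar b+x)$. We first show that
\begin{equation}\label{eq:tail}
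P_k\le24\varrho(t_k)/d_k.
\end{equation}
This is trivial if $\varrho(t_k)>d_k/6$. Otherwise, \eqref{eq:moments} gives $\E[X;X\le t_k]\le\bar b+x-d_k/2$. Apply a union bound to the terms that exceed $t_k$, and Chebyshev's inequality to the truncated sample mean. This gives
\[
P_k\le k\Pr(X>t_k)+\frac{4\,\E[X^2;X\le t_k]}{kd_k^2}
\le\frac{4k\,\E\min\{X,t_k\}^2}{t_k^2}\le\frac{24\varrho(t_k)}{d_k}.
\]

Next, $P_k\le24\log(d_k/d_{4k})$. If $d_{4k}<d_k/2$, the right side exceeds one. Otherwise $t_{4k}\geq2t_k$, so $\varrho(t_k)\le d_k-d_{4k}$, and the claim follows from \eqref{eq:tail}.

The sample sizes are consecutive powers of four, so the sum telescopes to give $\sum_kP_k\le24\log(1+\bar b/x)$. The sum in the lemma is therefore at most
\[
\int_0^224\log(1+2/x)\,dx=96\log2<67.
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}\label{app:example}

\subsubsection*{Regularity and the axioms}

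For a belief $y$ with $t=y(O)\in(0,1)$, let
\[
\kappa(y)=\frac{\psi(t)}{t}\cdot\frac{1-t}{1-\psi(t)}.
\]
This function extends continuously to $\Delta$. Each factor lies in $[1,1/\eta]$, so $1\le\kappa\le\eta^{-2}$. Define
\[
\Lambda_y(y')=\B\bigl(y',\kappa(y)\one_O+\one_{O^c}\bigr).
\]
Both $\Lambda_y$ and $\Psi$ are support-preserving homeomorphisms of $\Delta$. They satisfy $\Lambda_y(y)=\Psi(y)$ and $\Lambda_y(\B(y,\ell))=\B(\Psi(y),\ell)$. Hence \eqref{eq:rule} is the distortion rule
\[
D_{\Psi(y)}=\Psi\circ F_y\circ\Lambda_y^{-1}.
\]

The difference $F_y(y')-y'$ is the sum over cues of
\[
\sigma_i\,(\varphi_k(\tau)-\tau)\,y'(W)\,\bigl[y'(\cdot\mid S_i)-y'(\cdot\mid W\setminus S_i)\bigr],
\]
where a term is zero if a conditional belief is undefined. Each term is continuous where both conditional beliefs exist, and is bounded by a constant times $\min\{y'(S_i),y'(W\setminus S_i)\}$. So $F$ is jointly continuous. The map $F_y$ preserves the tuple that determines the active cue and $\sigma_i$, and for a fixed tuple $\tau'$ is strictly increasing in $\tau$. So $F_y$ is injective. It also preserves supports.

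Thus $D$ is regular and $D_x(\delta_\theta)=\delta_\theta$. Conditions (a) and (b) are incompatible when $y'=y$, so $D_x(x)=x$. In particular, $V_2\geq V_1$ in every environment.

\subsubsection*{Part 1}

Fix $p=\Psi(y)\in\Delta^\circ$, a function $w:\Delta\to[0,1]$, and a two-step strategy with random signals $\ell^1,\ell^2$. Put $y_1=\B(y,\ell^1)$ and $y_2=\B(y,\ell^1\ell^2)$. The sender's posteriors are $r_j=\Lambda_y(y_j)$. Since $1\le\kappa\le\eta^{-2}$,
\begin{equation}\label{eq:O}
y_j(O)<\eta^3\quad\Longrightarrow\quad r_j(O)\le\eta.
\end{equation}

\medskip\noindent\textit{Case 1: $y(O)>\eta+\eta^2$.}
Here $p(O^c)<\eta$. By \eqref{eq:O} and Markov's inequality for $r_j(O^c)$, each event $\{y_j(O)<\eta^3\}$ has probability at most $2\eta$. Outside these two events, no cue is active at either step, and the final belief is $\Psi(y_2)$. It is also $\Psi(y_2)$ if the two signals are presented together as the single signal $\ell^1\ell^2$. So the strategy earns at most $V_1+4\eta$.

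\medskip\noindent\textit{Case 2: $y(O)\le\eta+\eta^2$.}
Now (a) fails at the first step, so $D_p=\Psi\circ\Lambda_y^{-1}$. Apply Lemma \ref{lem:dual} to $\zeta(\ell)=\ip{p}{\ell}w(U(p,\ell))$ and set $b=\lambda/p$. Then $b\geq0$, $\ip{b}{p}=V_1$, and $w(D_p(q))\le\ip{b}{q}$ for all $q$.

The final belief is $\Psi(F_{y_1}(y_2))=D_p(\hat r)$, where $\hat r=\Lambda_y(F_{y_1}(y_2))$. Since $\E\ip{b}{r_2}=V_1$, the strategy earns at most $V_1+\E Y$, where
\[
Y=\bigl(\min\{1,\ip{b}{\hat r}\}-\ip{b}{r_2}\bigr)^+.
\]
If no cue is active at $(y_1,y_2)$, then $\hat r=r_2$ and $Y=0$.

We first bound the probability that a given cue $i$ is active. The map $\Lambda_y$ preserves the conditional belief on $O^c$. So (a) requires $r_1(i)<2\eta/|I|$. By (b) and \eqref{eq:O}, activity also requires $r_2(i)\geq(1-\eta)3\eta/4\geq\eta/2$. Markov's inequality, conditional on the first signal, gives
\begin{equation}\label{eq:cue}
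\Pr(i\text{ is active})\le4/|I|.
\end{equation}

Suppose now that $i$ is active and $Y>0$. Write $S=S_i$ and $k=|S|$. Let $b_1$ and $b_0$ be the means of $b$ under $y_2(\cdot\mid S)$ and $y_2(\cdot\mid W\setminus S)$. Let $\omega=r_2(W)$, which is at least $(1-\eta)(1-2\eta)\geq\frac12$. For some $b_*\geq0$,
\[
\ip{b}{r_2}=b_*+\omega\bigl(\tau b_1+(1-\tau)b_0\bigr),\qquad
\ip{b}{\hat r}=b_*+\omega\bigl(\tau'b_1+(1-\tau')b_0\bigr),
\]
with $\tau'\geq\tau$. Since $Y>0$, we have $b_1>b_0$ and $\tau'>\tau$. The latter implies $\tau>k/(2m)$.

Let $\bar b$ be the mean of $b$ on $W$. By (c),
\[
1>\ip{b}{r_2}\geq\tfrac12\Bigl(\tfrac k{2m}b_1+\bigl(1-\tfrac k{2m}\bigr)b_0\Bigr)\geq\tfrac14(1-\eta)\bar b.
\]
So $Y$ vanishes identically unless $\bar b<8$, which we now assume. Next,
\[
Y\le\bigl(\min\{1,\omega b_1\}-\omega b_0\bigr)^+\le\bigl(\min\{2,b_1\}-b_0\bigr)^+.
\]
By (c) and $k\le\eta m$, we have $b_1\le(1+\eta)\bar b(S)$ and
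\[
b_0\geq(1-\eta)\bar b(W\setminus S)\geq\bar b-\eta\bar b-\eta\bar b(S).
\]
Therefore
\[
Y\le\bigl(\min\{2,\bar b(S_i)\}-\bar b\bigr)^++\eta\bigl(\bar b+2\bar b(S_i)\bigr).
\]
The right side depends only on $i$. Each sample size accounts for a fraction $1/L$ of the cues, and $\bar b(S_i)$ averages to $\bar b$. By \eqref{eq:cue} and Lemma \ref{lem:sample},
\[
\E Y\le\frac{4\cdot67}{L}+12\eta\bar b\le\frac{300}{L}.
\]
In both cases $V_2-V_1\le300/L$. Since $L\geq\frac1{14}\log_4N$, part 1 follows.

\subsubsection*{Parts 2 and 3}

Both parts use the prior $p^*$. There $D_{p^*}=\Psi$, so
\begin{equation}\label{eq:static}
D_{p^*}(q)(H)\le q(H)\qquad\text{for all }q\in\Delta\text{ and }H\subseteq W.
\end{equation}

Both parts also use the same first two steps. The first experiment splits $p^*$ into $y^*$ and $p^*(\cdot\mid O^c)$. It yields $y^*$ with probability $1/(1+2\eta)$. After $y^*$, the second experiment consists of the signal $\one_O$ and the signals $\delta_i+\one_W/|I|$ for $i\in I$. After all other histories the sender provides no information.

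Some cue signal occurs with probability $(1-\eta-2\eta^2)/(1+2\eta)\geq1-4\eta$, and given this event the cue is uniform on $I$. After cue $i$, the sender's posterior is $r^i$ and the receiver's belief is
\[
z^i=\eta\delta_i+(1-\eta)\bigl[(1-\eta)\unif(S_i)+\eta\unif(W\setminus S_i)\bigr].
\]

For part 2, fix a set $H\subset W$ of $\lceil\sqrt\eta\,m\rceil$ scenarios in which the defendant is guilty. The judge earns one for a correct verdict, and the prosecutor earns one for a conviction. Conviction requires a belief of at least $\frac12$ on $H$. By \eqref{eq:static} and Markov's inequality, $V_1\le2p^*(H)\le4\sqrt\eta$.

After cue $i$, let the third experiment reveal whether the state lies in $(S_i\cap H)\cup(W\setminus S_i)$. It does so with probability at least $(1-\eta)^2$. Since $z^i(O)=0$, the receiver updates by Bayes' rule. Her odds on $H$ become at least
\[
\frac{1-\eta}{\eta}\cdot\frac{|S_i\cap H|}{|S_i|}.
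\]
As $\sqrt\eta\le\frac14$, these odds exceed one whenever $|S_i\cap H|/|S_i|\geq\sqrt\eta/2$. Every sample size satisfies $k\geq4/\eta$. By Chebyshev's inequality, the fraction of cues for which this condition fails is at most $\sqrt\eta$. Hence
\[
V_3\geq(1-4\eta)(1-\sqrt\eta)(1-\eta)^2\geq1-3\sqrt\eta.
\]

For part 3, the receiver may abstain or bet on one of the samples $S_j$. Abstaining pays her $1-\sqrt\eta$. A bet pays her one if the state is in $S_j$ and zero otherwise. The sender earns one if the receiver bets and loses, and zero otherwise. A bet on $S_j$ requires a belief of at least $1-\sqrt\eta$ on $S_j$, so \eqref{eq:static} gives $V_1\le\sqrt\eta$.

At $z^i$ the receiver bets, because $z^i(S_i)=(1-\eta)^2>1-\sqrt\eta$. Every sample has probability at most $\eta$ under $r^i$. Hence $V_2\geq(1-4\eta)(1-\eta)\geq1-5\eta$.

Since $\sqrt\eta=2^{-L}\le2N^{-1/14}$, parts 2 and 3 follow. \rule{0.5em}{0.5em}

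\subsection{Static Equivalents}

For the rest of the appendix, $D$ is regular and satisfies prior independence under certainty. We fix $p\in\Delta^\circ$ and omit it from the notation.

Define the \textit{static equivalent} $\xi(z)$ to be $D_p^{-1}(z)$ if $z$ is in the image of $D_p$, and $p$ otherwise. Let
\[
\Gamma=\sup\,\E\,\TV\bigl(r_2,\xi(z_2)\bigr),
\]
where the supremum is over two-step strategies.

\begin{lem}\label{lem:reduce}
$G_n\le(n-1)(g_2+\Gamma)$ for all $n\geq2$.
\end{lem}

\begin{proof}
Fix an environment and an $n$-step strategy. For a two-step history $h$ of positive probability, let $r_h$ and $z_h$ be the two beliefs. Let $w_h(\theta)$ be the sender's expected final payoff given $h$ and $\theta$, and set $w_h(\theta)=0$ if $r_h(\theta)=0$. Define $\tilde w(z)$ as the maximum of $\ip{w_h}{\xi(z)}$ over histories with $z_h=z$, and as zero if there are none. By Lemma \ref{lem:any}, the strategy earns
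\[
\E\ip{w_h}{r_h}\le\E\tilde w(z_2)+\Gamma\le V_1(p,\tilde w)+g_2+\Gamma.
\]

We claim that $V_1(p,\tilde w)\le V_{n-1}(p,w)$. Start with any experiment. If it yields the posterior $q$ and $\tilde w(D_p(q))>0$, continue for $n-2$ steps as the original strategy does after a history $h$ that attains $\tilde w(D_p(q))$. The receiver's belief is $z_h$, so this earns at least $\ip{w_h}{q}=\tilde w(D_p(q))$. At other posteriors any continuation earns at least zero. This proves the claim.

Hence $V_n\le V_{n-1}+g_2+\Gamma$, and the lemma follows by induction.
\end{proof}

A \textit{response} at a belief $q$ is a map $f$ that assigns a belief $f(\ell)$ to each $\ell\geq0$ with $\ip{q}{\ell}>0$. Its \textit{error} and its \textit{bias toward} $H\subseteq\Theta$ are
\[
e(\ell)=\ip{q}{\ell}f(\ell)-q\ell,\qquad
\beta(H)=\sup_{\ell\in[0,1]^\Theta}e(\ell)(H)\in[0,1].
\]
Expressions multiplied by $\ip{q}{\ell}$ are taken to be zero when $\ip{q}{\ell}=0$. The coordinates of $e(\ell)$ sum to zero, and they are nonnegative wherever $\ell$ vanishes.

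We use two kinds of responses. If the sender believes $q$ and the receiver believes $x$, with $\Theta_q\subseteq\Theta_x$, let
\[
f_{q,x}(\ell)=\xi(U(x,\ell)).
\]
This is a response at $q$, and we write $\beta_{q,x}$ for its bias. At the prior, let
\[
f^0(\ell)=\xi\bigl(U(U(p,\ell),\one)\bigr)
\]
be the response to $\ell$ followed by an uninformative step, and write $\beta^0$ for its bias.

\begin{lem}\label{lem:bias}
For every $H\subseteq\Theta$, we have $\beta^0(H)\le g_2$. Moreover, $\E\beta_{r_n,z_n}(H)\le g_{n+1}$ under every $n$-step strategy.
\end{lem}

\begin{proof}
Let $w(z)=\xi(z)(H)$. Every one-step strategy earns $p(H)$. By prior independence under certainty, a signal that reveals $\theta$ leads from any history to the belief $D_p(\delta_\theta)$, whose static equivalent is $\delta_\theta$.

After each $n$-step history, add an experiment that consists of an arbitrary signal $\ell$ and the revealing signals $(1-\ell(\theta))\delta_\theta$. The conditional payoff is $r_n(H)+e(\ell)(H)$, where $e$ is the error of $f_{r_n,z_n}$. Optimizing over $\ell$ at each history and applying Lemma \ref{lem:any} gives the second claim.

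For the first claim, start with the experiment $(\ell,\one-\ell)$. Provide no information after $\ell$, and reveal the state after $\one-\ell$. This earns $p(H)+e(\ell)(H)$, where $e$ is now the error of $f^0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}

Let $c=2^{-6}$ and $\mu=2^{-12}$. For $s=0,1,\dots,\lfloor\log_2(4N)\rfloor$, put $t_s=2^{s-9}$. Let $b^s$ be a random vector with independent coordinates, each equal to $t_s$ with probability $\mu/t_s\le\frac18$ and to zero otherwise.

The first lemma shows that these vectors detect any discrepancy between two beliefs.

\begin{lem}\label{lem:detect}
For all beliefs $q,r,r'$,
\[
\sum_s\E\Bigl[\bigl(\min\{1,\ip{b^s}{r'}\}-\ip{b^s}{r}\bigr)^+;\ \ip{b^s}{p+q}\le c\Bigr]\geq\frac\mu2\TV(r,r').
\]
\end{lem}

\begin{proof}
Let $d=r'-r$, so that $\|d^+\|=\|d^-\|=\TV(r,r')$. Let $\nu=p+q+r'+\one/N$. Its coordinates lie in $[1/N,4]$ and sum to $4$. So each $\theta$ has a unique level $s$ in our range with
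\[
c/4<t_s\nu(\theta)\le c/2.
\]
For this $s$, let $\mathcal E_\theta$ be the event that
\[
b^s(\theta)=t_s\qquad\text{and}\qquad\sum_{\theta'\ne\theta}b^s(\theta')\nu(\theta')\le c/4.
\]
The two conditions are independent. By Markov's inequality, the second has probability at least $1-16\mu/c=\frac34$. The events for distinct states of the same level are disjoint.

On $\mathcal E_\theta$ we have $\ip{b^s}{\nu}\le c$. So the restriction in the lemma holds, the cap does not bind, and the integrand is at least
\[
t_sd^+(\theta)-\sum_{\theta'\ne\theta}b^s(\theta')d^-(\theta').
\]
The contribution of $\mathcal E_\theta$ is therefore at least
\[
\frac{\mu}{t_s}\Bigl(\frac34t_sd^+(\theta)-\mu\|d^-\|\Bigr)
\geq\frac{3\mu}4d^+(\theta)-\frac{4\mu^2}{c}\nu(\theta)\|d^-\|.
\]
Summing over $\theta$ gives $(\frac34-\frac14)\mu\TV(r,r')$.
\end{proof}

Given a response $f$ at $q$ and a vector $b\geq0$, call $\lambda\in\mathbb R^\Theta_+$ a \textit{certificate} for $b$ if
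\begin{equation}\label{eq:cert}
\ip{q}{\ell}\min\{1,\ip{b}{f(\ell)}\}\le\ip{\lambda}{\ell}\qquad\text{for all }\ell\geq0.
\end{equation}
The next lemma is the main step. It shows that if the bias is small and a certificate exceeds $bq$ only slightly in total, then on average its coordinatewise excesses are small as well.

\begin{lem}\label{lem:complete}
Let $f$ be a response at $q$ with bias $\beta$, and let $\bar\beta=\E\beta(H)$ for a uniformly random $H\subseteq\Theta$. Fix $s$ and let $b=b^s$. For each value of $b$, let $\lambda_b$ be a certificate, and put $\gamma_b=\lambda_b(\Theta)-\ip{b}{q}$. If $\mathcal G$ is an event determined by $b$ on which $\ip{b}{q}\le c$, then
\[
\E\bigl[\|(\lambda_b-bq)^+\|;\mathcal G\bigr]\le196\bigl(\E[\gamma_b^+;\mathcal G]+\bar\beta\bigr).
\]
\end{lem}

\begin{proof}
Generate $b$ as $\tilde b\,\one_{J\cap T}$, where $\tilde b$, $J$, and $T$ are independent. The sets $J$ and $T$ are uniformly random. The coordinates of $\tilde b$ are independent, and each equals $t_s$ with probability $\rho=4\mu/t_s\le\frac12$ and zero otherwise.

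\medskip\noindent\textit{Step 1: signals supported on $J$ have small error.}
Let $\epsilon(J)$ be the supremum of $\|e(\ell)^-\|$ over $0\le\ell\le\one_J$. For such an $\ell$, let $Z$ be the set of states in $J$ at which $e(\ell)$ is positive. Since $e(\ell)\geq0$ outside $J$, every $H$ with $H\cap J=Z$ satisfies $e(\ell)(Z)\le e(\ell)(H)\le\beta(H)$. Thus
\[
\|e(\ell)^-\|=\|e(\ell)^+\|=e(\ell)(Z)+e(\ell)(J^c)\le M_J\beta+\beta(J^c).
\]
Lemma \ref{lem:pajor} gives $\E\epsilon(J)\le2\bar\beta$.

\medskip\noindent\textit{Step 2: a signal can be prescribed on $T$ at small cost.}
For $R\subseteq\Theta$, define
\[
\ell_R=\tfrac12(\one_J+\one_{J\cap R}),\qquad\chi(R)=\ip{\tilde b}{e(\ell_R)^-}.
\]
The function $\chi$ depends on $J$ and $\tilde b$ but not on $T$. For fixed $J$ and $R$, its mean is at most $4\mu\epsilon(J)$. Applying Lemma \ref{lem:pajor} conditional on $J$ and $\tilde b$ gives
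\begin{equation}\label{eq:M}
\E M_T\chi\le8\mu\bar\beta\le\bar\beta.
\end{equation}

\medskip\noindent\textit{Step 3: a pointwise bound.}
We claim that if $\mathcal G$ holds and $q(J)\geq4c$, then
\begin{equation}\label{eq:point}
(\lambda_b-bq)^+(T)\le2(\gamma_b^++M_T\chi).
\end{equation}
If $\gamma_b\geq c$, this follows from $\lambda_b(\Theta)\le c+\gamma_b\le2\gamma_b$. Otherwise, for every $R$,
\[
\ip{\lambda_b}{\ell_R}\le\lambda_b(\Theta)<2c\le\ip{q}{\ell_R}.
\]
So the cap in \eqref{eq:cert} does not bind at $\ell_R$, and
\[
\ip{\lambda_b-bq}{\ell_R}\geq\ip{b}{e(\ell_R)}\geq-\chi(R).
\]
Equivalently, $\ip{\lambda_b-bq}{\one-\ell_R}\le\gamma_b+\chi(R)$.

Let $Z$ be the set where $\lambda_b-bq$ is negative. It is contained in the support of $b$, and hence in $J\cap T$. Choose $R$ with $R\cap T=Z$ and $\chi(R)\le M_T\chi$. The nonnegative vector $\one-\ell_R$ vanishes on $Z$ and is at least $\frac12$ on $T\setminus Z$. This proves \eqref{eq:point}.

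\medskip\noindent\textit{Step 4: removing $J$ and $T$.}
Conditional on $b$, the events $\{\theta\in J\cap T\}$ are independent. Each has probability one or $(1-\rho)/(4-\rho)\geq\frac17$. Conditional also on any one of them, $q(J\cap T)$ lies in $[0,1]$ and has mean at least $\frac17$. It is therefore at least $\frac1{14}\geq4c$ with probability at least $\frac1{14}$. So, for every $\theta$,
\[
\Pr\bigl(\theta\in T\text{ and }q(J)\geq4c\mid b\bigr)\geq\tfrac1{98}.
\]
Take expectations in \eqref{eq:point} over the event where it was proved, and use \eqref{eq:M}. This gives the lemma.
\end{proof}

We now prove the theorem. For $b\geq0$, let $w_b(z)=\min\{1,\ip{b}{\xi(z)}\}$. Then $V_1(p,w_b)\le\ip{b}{p}$, so Lemma \ref{lem:any} gives $V_2(p,w_b)\le\ip{b}{p}+g_2$. Let
\[
v_b(q,x)=\sup\sum_j\ip{q}{\ell^j}\,w_b(U(x,\ell^j))
\]
be the interim value, where the supremum is over experiments $(\ell^j)$.

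\medskip\noindent\textit{The first experiment.}
Apply Lemma \ref{lem:dual} to $\zeta(\ell)=\ip{p}{\ell}v_b(\B(p,\ell),U(p,\ell))$. We obtain $\lambda^0_b\geq0$ with $\zeta\le\ip{\lambda^0_b}{\cdot}$ and
\[
\lambda^0_b(\Theta)=V_2(p,w_b)\le\ip{b}{p}+g_2.
\]
An uninformative second experiment is always available, so $\lambda_b^0$ is a certificate for the response $f^0$ at $p$. By Lemmas \ref{lem:bias} and \ref{lem:complete}, for each $s$ and $b=b^s$,
\[
\E\bigl[\|(\lambda_b^0-bp)^+\|;\ \ip{b}{p}\le c\bigr]\le392\,g_2.
\]

Fix a two-step strategy. Let its first signals of positive probability be $\ell^i$, with probabilities $\pi_i$, sender posteriors $q_i$, and receiver beliefs $x_i$. Put $\gamma_{i,b}=v_b(q_i,x_i)-\ip{b}{q_i}$. Then $\pi_i\gamma_{i,b}\le\ip{\lambda^0_b-bp}{\ell^i}$. Since $\sum_i\ell^i\le\one$, it follows that, for each $s$ and $b=b^s$,
\begin{equation}\label{eq:outer}
\sum_i\pi_i\,\E\bigl[\gamma_{i,b}^+;\ \ip{b}{p}\le c\bigr]\le392\,g_2.
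\end{equation}

\medskip\noindent\textit{The second experiment.}
Fix $i$. Lemma \ref{lem:dual} gives a certificate $\lambda_{i,b}$ for the response $f_{q_i,x_i}$ with $\lambda_{i,b}(\Theta)=v_b(q_i,x_i)$. If a second signal $\ell$ leads to the beliefs $r_2$ and $z_2$, then \eqref{eq:cert} implies
\[
\ip{q_i}{\ell}\bigl(\min\{1,\ip{b}{\xi(z_2)}\}-\ip{b}{r_2}\bigr)^+\le\ip{(\lambda_{i,b}-bq_i)^+}{\ell}.
\]
Sum this over the second experiment, and apply Lemma \ref{lem:detect} and then Lemma \ref{lem:complete}. Writing $\bar\beta_i$ for the mean of $\beta_{q_i,x_i}(H)$, we get
\begin{align*}
\frac\mu2\,\E\bigl[\TV(r_2,\xi(z_2))\mid\ell^i\bigr]
&\le\sum_s\E\bigl[\|(\lambda_{i,b^s}-b^sq_i)^+\|;\ \ip{b^s}{p+q_i}\le c\bigr]\\
&\le196\sum_s\Bigl(\E\bigl[\gamma_{i,b^s}^+;\ \ip{b^s}{p}\le c\bigr]+\bar\beta_i\Bigr).
\end{align*}

Average over $i$. Lemma \ref{lem:bias} gives $\sum_i\pi_i\bar\beta_i\le g_2$. With \eqref{eq:outer}, this yields
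\[
\frac\mu2\,\Gamma\le196\cdot393\,(\log_2N+3)\,g_2.
\]
The theorem now follows from Lemma \ref{lem:reduce}. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{thm:three}}

For $H\subseteq\Theta$, let $w_H(z)=\beta_{\xi(z),z}(H)$ if $z$ is in the image of $D_p$, and let $w_H(z)=1$ otherwise. By Lemma \ref{lem:bias}, $V_1(p,w_H)\le g_2$. So by Lemmas \ref{lem:any} and \ref{lem:bias}, every two-step strategy satisfies
\begin{equation}\label{eq:two}
\E w_H(z_2)\le2g_2,\qquad\E\beta_{r_2,z_2}(H)\le g_3.
\end{equation}

We claim that each realization $(r,z)$ of $(r_2,z_2)$ satisfies
\begin{equation}\label{eq:three}
\TV(r,\xi(z))\le32\,\E_H\bigl[\beta_{r,z}(H)+w_{H^c}(z)\bigr],
\end{equation}
where $H$ is uniformly random. This is trivial if $z$ is outside the image of $D_p$. Otherwise write $q=\xi(z)$, $d=q-r$, and $\theta\mapsto d(\theta)$ for its coordinates.

For $\ell\in[\frac12,1]^\Theta$, the belief $f=\xi(U(z,\ell))$ satisfies
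\[
f(H)-\B(r,\ell)(H)\le2\beta_{r,z}(H),\qquad
f(H^c)-\B(q,\ell)(H^c)\le2w_{H^c}(z).
\]
Adding these inequalities eliminates $f$ and gives
\begin{equation}\label{eq:diff}
\B(q,\ell)(H)-\B(r,\ell)(H)\le2\bigl[\beta_{r,z}(H)+w_{H^c}(z)\bigr].
\end{equation}

The variables $d^+(H)$ and $d^-(H^c)$ are independent, and each is symmetric about $\TV(r,q)/2$. With probability at least $\frac14$, both are at least $\TV(r,q)/2$. On this event, take $\ell=1$ on $(H\cap\{d>0\})\cup(H^c\cap\{d<0\})$ and $\ell=\frac12$ elsewhere. Then both
\[
(d\ell)(H)=d^+(H)-\tfrac12d^-(H)\qquad\text{and}\qquad-(d\ell)(H^c)=d^-(H^c)-\tfrac12d^+(H^c)
\]
are at least $\TV(r,q)/4$. The left side of \eqref{eq:diff} is therefore
\[
\frac{(d\ell)(H)\,(r\ell)(H^c)-(d\ell)(H^c)\,(r\ell)(H)}{\ip{q}{\ell}\ip{r}{\ell}}\geq\frac{\TV(r,q)}4.
\]
The right side of \eqref{eq:diff} is always nonnegative, so averaging over $H$ proves \eqref{eq:three}.

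Combining \eqref{eq:two} and \eqref{eq:three} gives $\Gamma\le32(g_3+2g_2)$. Lemma \ref{lem:reduce} completes the proof. \rule{0.5em}{0.5em}

\begin{thebibliography}{99}

\bibitem[Azrieli and Das(2025)]{ad}
Azrieli, Y. and R. Das (2025): ``Sequential Non-Bayesian Persuasion,'' arXiv:2508.09464, revised August 2026.

\bibitem[Cripps(2018)]{cripps}
Cripps, M. W. (2018): ``Divisible Updating,'' manuscript, UCL.

\bibitem[de Clippel and Zhang(2022)]{dz}
de Clippel, G. and X. Zhang (2022): ``Non-Bayesian Persuasion,'' \textit{Journal of Political Economy}, 130, 2594--2642.

\bibitem[Dworczak and Martini(2019)]{dm}
Dworczak, P. and G. Martini (2019): ``The Simple Economics of Optimal Persuasion,'' \textit{Journal of Political Economy}, 127, 1993--2048.

\bibitem[Gennaioli and Shleifer(2010)]{gs}
Gennaioli, N. and A. Shleifer (2010): ``What Comes to Mind,'' \textit{Quarterly Journal of Economics}, 125, 1399--1433.

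\bibitem[Grether(1980)]{grether}
Grether, D. M. (1980): ``Bayes Rule as a Descriptive Model: The Representativeness Heuristic,'' \textit{Quarterly Journal of Economics}, 95, 537--557.

\bibitem[Indyk and Woodruff(2005)]{iw}
Indyk, P. and D. Woodruff (2005): ``Optimal Approximations of the Frequency Moments of Data Streams,'' \textit{Proceedings of the 37th ACM Symposium on Theory of Computing}, 202--208.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E. and M. Gentzkow (2011): ``Bayesian Persuasion,'' \textit{American Economic Review}, 101, 2590--2615.

\bibitem[Kobayashi(2025)]{kob}
Kobayashi, M. (2025): ``Dynamic Non-Bayesian Persuasion,'' arXiv:2508.12328, revised June 2026.

\bibitem[Levy et al.(2022)]{lmr}
Levy, G., I. Moreno de Barreda, and R. Razin (2022): ``Persuasion with Correlation Neglect: A Full Manipulation Result,'' \textit{American Economic Review: Insights}, 4, 123--138.

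\bibitem[Pajor(1985)]{pajor}
Pajor, A. (1985): \textit{Sous-espaces $\ell_1^n$ des espaces de Banach}, Paris: Hermann.

\bibitem[Spitzer(1956)]{spitzer}
Spitzer, F. (1956): ``A Combinatorial Lemma and Its Application to Probability Theory,'' \textit{Transactions of the American Mathematical Society}, 82, 323--339.

\bibitem[Yang and Yang(2026)]{yy}
Yang, F. and K. H. Yang (2026): ``Stochastic Optimization and Coupling,'' arXiv:2603.11448.

\end{thebibliography}

\end{document}
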